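# Convergent Volterra Filtering of Nearly Self-Avoiding Curves at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a fast polynomial filter reach the optimal estimate of a noisy image of curves? For the curve indicator random field (CIRF) in Gaussian white noise, August derived linear, quadratic and cubic approximations to the posterior mean by assuming large noise and low contour density and discarding the returns of curves. We construct Volterra filters of every order $k$ that converge geometrically to the exact posterior mean, uniformly over bounded measurements and over the image size $n$. The noise level and density are arbitrary, provided that a curve's probability of returning to a site is below a positive threshold. This threshold depends on the parameters and the measurement bound, but not on $n$. At large noise no condition on returns is needed. When sites have boundedly many neighbors, the $k$-th filter takes $ne^{O(k)}$ arithmetic operations. If returns are unrestricted, approximating the posterior mean to constant accuracy is NP-hard for some fixed parameters.

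## 1 Introduction

What must a contour filter give up in order to be fast? August [3] posed contour enhancement as the computation of the posterior mean of the CIRF, the total time that a random family of Markov curves spends at each site. Let $\eta$ be the contour density and $\epsilon$ the inverse noise variance. His main result gives Volterra (polynomial) filters of orders $k=1,2,3$, running in $O(n\log n)$ time, with stated error

$$O(\eta\epsilon^{k+1}+\eta^2\epsilon)\qquad\text{as }\epsilon\to0 .$$

Three approximations enter. The expansion is taken at infinite noise. Interactions between curves are dropped, leaving the term $\eta^2\epsilon$ at every order. Finally, loop diagrams are dropped, without an error bound, because the curves are approximately self-avoiding.

We eliminate all three errors. For measurements bounded by any fixed $B$, Result 1 gives Volterra filters with error at most $C\rho^k$ at every site, where $C$ and $\rho<1$ do not depend on $n$. At large noise this holds at every density, without self-avoidance. At any other noise level it holds at every density once the return probability is below a threshold independent of $n$ and $k$. On graphs of bounded degree, accuracy $\xi$ costs $n\operatorname{poly}(1/\xi)$ operations. Result 2 treats unbounded random measurements in mean square, with a threshold that depends on the desired accuracy. Result 3 shows that the condition on returns cannot be dropped in general unless P = NP.

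The closest earlier work, besides [3], is the nonlinear forward-backward CIRF filter of August and Zucker [2, 4]. It also approximates the posterior, and we know of no error bound for it. Sharp results on detecting a single path in noise [1] address a different question. The posterior is a repulsive gas of curves, and general results on repulsive gases in Euclidean space reach a spectral threshold for the activity [9]. That threshold is infinite when $1-e^{-\phi}$ is a positive definite kernel, $\phi$ being the pair potential. Here this property already fails for two curves resting at one site, one very short and one very long.

Our argument has two main sources. The first is the monomer-dimer recursion of Heilmann and Lieb [11] and its contraction property [6]. Real-rooted vertex weights are known to extend that theory [7, 17], and our factorization of the likelihood is a relative of the Lee–Yang property of $\varphi^4$ measures [15]. The second is Barvinok's interpolation through a zero-free region [5], accelerated by the enumeration of connected sets as in Patel and Regts [13]. Zero-free neighborhoods for matching models of bounded degree are known; see [14] for a recent general method. Our matching model has unbounded degree and a nonlocal constraint that forbids cycles. Lemma 2, the central step, deals with both.

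## 2 The Prior on Images of Curves

Let $\mathcal I$ be a set of $n$ sites. A curve is a continuous-time Markov chain with jump rates $Q=(q_{ij})$, where $q_{ii}=0$, stopped at an independent exponential time of mean $\lambda$. We assume

$$\sum_j q_{ij}=\sum_j q_{ji}\le q\qquad(i\in\mathcal I).$$

The equality says that a curve with a uniform starting point has a uniform endpoint, as in [3]. Spatial homogeneity is not required. Put $D_i=\lambda^{-1}+\sum_jq_{ij}$ and $\bar D=\lambda^{-1}+q$. Sites $i,j$ are *neighbors* if $q_{ij}+q_{ji}>0$.

**Definition 1** ([3]). *Take a Poisson number, with mean $\eta n/\lambda$, of independent curves with uniform starting points. The CIRF $U=(U_i)$ records the total time they spend at each site $i$.*

The *return probability* $p$ is the maximum over $i$ of the probability that a curve started at $i$ leaves $i$ and later comes back. The $\ell$-th jump of such a curve occurs and lands at $i$ with probability at least $(Q^\ell)_{ii}/\bar D^\ell$. Hence

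$$(Q^\ell)_{ii}\le p\,\bar D^{\ell}\qquad(\ell\ge1).\tag{1}$$

For example, discretize the direction process of [3] by nearest-neighbor upwind differences on a torus. A return requires a change of direction or a trip around the torus. So $p$ tends to zero as the curves stiffen and the image grows, with $\lambda$ and the grid spacings fixed.

## 3 Estimating a CIRF in Noise

### 3.1 The Likelihood and the Bayes Estimate

We observe $M=U+N$, where $N$ is independent Gaussian white noise of variance $\epsilon^{-1}$. The minimum mean squared error (MMSE) estimate is

$$\hat u(m)=\mathbb E[U\mid M=m]=\epsilon^{-1}\nabla\ln Z(m),\qquad Z(m)=\mathbb E\exp\big(\epsilon\langle m,U\rangle-\tfrac\epsilon2\|U\|^2\big).$$

The function $\ln Z$ is convex in $m$. The expansion of $Z$ in powers of $\epsilon$ diverges already at $m=0$, because $\mathbb E\|U\|^{2k}\ge c^k(2k)!$ for some $c>0$. We will therefore expand in a different variable.

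### 3.2 The Posterior as a Sum over Walks

Let $c_0(h)=1$ and

$$c_k(h)=\int_0^\infty\frac{u^{k-1}}{(k-1)!}\,e^{hu-\epsilon u^2/2}\,du\qquad(k\ge1).$$

Completing the square gives, for every $a>0$,

$$|c_k(h)|\le a^{-k}\exp\big((\operatorname{Re}h+a)_+^2/2\epsilon\big).\tag{2}$$

A *walk* is a nonempty finite sequence of sites. For a complex matrix $W$, whose diagonal may be nonzero, let $W(\gamma)$ be the product of its entries along the steps of a walk $\gamma$. With $\nu=\eta/\lambda^2$, define

$$\mathcal Z(W,h)=\sum_{l\ge0}\frac{\nu^l}{l!}\sum_{\gamma_1,\dots,\gamma_l}W(\gamma_1)\cdots W(\gamma_l)\prod_i c_{k_i}(h_i),\tag{3}$$

where $k_i$ is the total number of visits of the walks to $i$.

**Proposition 1.** *The function $\mathcal Z$ is entire, and*

$$e^{\eta n/\lambda}Z(m)=\mathcal Z(Q,\epsilon m-D),\qquad \mathcal Z(W+\operatorname{diag}\sigma,h)=\mathcal Z(W,h+\sigma).\tag{4}$$

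*Proof.* Apply (2) with $a$ larger than the absolute row sums of $W$. This shows that (3) converges absolutely and locally uniformly.

The curves form a Poisson process of total mass $\eta n/\lambda$. The walk $\gamma=(i_1,\dots,i_\ell)$ with holding times $t_1,\dots,t_\ell$ has intensity $\nu Q(\gamma)\prod_j e^{-D_{i_j}t_j}dt_j$. Integrating $k$ holding times with prescribed sum $u$ gives $u^{k-1}/(k-1)!$. This proves the first identity.

For the second, it suffices to take $W$ with zero diagonal. One can insert $j$ steps from a site to itself among $k\ge1$ visits in $\binom{k+j-1}{j}$ ways, and

$$\sum_j\binom{k+j-1}{j}\sigma^jc_{k+j}(h)=c_k(h+\sigma).\qquad\square$$

Wherever $\mathcal Z\ne0$, set

$$\mathcal U_i(W,h)=\frac{\partial\ln\mathcal Z}{\partial h_i}=\frac{\partial\ln\mathcal Z}{\partial W_{ii}} .$$

Thus $\hat u(m)=\mathcal U(Q,\epsilon m-D)$.

### 3.3 Splitting Sites into Lanes

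**Proposition 2.** *For real $h$ there are positive numbers $\alpha_1\ge\alpha_2\ge\cdots$ such that*

$$F_h(z):=\sum_{k\ge0}c_k(h)\frac{z^k}{k!}=\prod_{s\ge1}(1+\alpha_sz).$$

*In particular, $\sum\alpha_s=c_1$ and $\sum\alpha_s^2=c_1^2-c_2$. If $B\ge0$ and $h\le\epsilon B$, then*

$$\sum_s\min(1,\alpha_sz)\le Kz^{2/3}\qquad(z\ge1)\tag{5}$$

*for any $K\ge2(\epsilon B^2+\epsilon^{-1}+1)$.*

*Proof.* Write $e^{hu-\epsilon u^2/2}=\sum_j a_ju^j$ and put

$$c(s,h)=\frac1{\Gamma(s)}\Big(\sum_{j\ge0}\frac{a_j}{s+j}+\int_1^\infty u^{s-1}e^{hu-\epsilon u^2/2}du\Big).$$

This function is entire and satisfies $c(k,h)=c_k(h)$ for all integers $k\ge0$. For fixed $h$ it is bounded by $e^{O(|s|\ln|s|)}$ on large circles of half-integer radius, so its order in $s$ is at most one. The function $y(h)=c(s,h)$ satisfies

$$y'(h)=s\,c(s+1,h),\qquad \epsilon y''-hy'=sy .$$

For $\operatorname{Re}s>0$ these identities follow by differentiation and integration by parts. They extend to all $s$ by continuation.

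Suppose $c(s,h_0)=0$ with $h_0$ real and $s$ nonreal. The defining formula shows that $y$ and $y'$ are $O(e^{|h|})$ as $h\to-\infty$. Also $y\not\equiv0$, since its high derivatives are Laplace transforms of nonzero functions. Multiply the differential equation by $\bar y e^{-h^2/2\epsilon}$ and integrate by parts:

$$s\int_{-\infty}^{h_0}|y|^2e^{-h^2/2\epsilon}dh=-\epsilon\int_{-\infty}^{h_0}|y'|^2e^{-h^2/2\epsilon}dh .$$

This makes $s$ real, a contradiction. Since $c(s,h)>0$ for $s\ge0$, all zeros in $s$ are negative.

Laguerre's theorem [16, §8.6] states that if a real entire function $\Phi$ of genus at most one has only negative zeros, then so does $\sum\Phi(k)z^k/k!$. It therefore applies to $F_h$. Next, (2) with $a=z^{1/3}$ gives

$$\ln F_h(z)\le(\epsilon B^2+\epsilon^{-1}+1)z^{2/3}\qquad(z\ge1).$$

So $F_h$ has order less than one, and Hadamard's factorization gives the product. Finally, (5) follows from $\min(1,x)\le2\ln(1+x)$. $\square$

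For a real vector $h$, split site $i$ into *lanes* $v=(i,s)$, with weights $\alpha_v$ obtained from $h_i$. By Proposition 2, $c_k(h_i)$ is the total weight of all assignments of $k$ visits to distinct lanes of $i$. Substituting in (3) gives

$$\mathcal Z(W,h)=\sum_{\mathcal F}\ \prod_{\gamma\in\mathcal F}\Big(\nu\,W(\gamma)\prod_{v\in\gamma}\alpha_v\Big).\tag{6}$$

Here $\mathcal F$ ranges over finite families of directed paths of lanes in which no lane is used twice. The Gaussian likelihood has become an exact exclusion rule. By absolute convergence, (6) is the limit, locally uniformly in $W$, of its restrictions to finitely many lanes.

## 4 Volterra Filtering at All Noise Levels

We first show that $\mathcal Z$ has no zeros near a segment joining the posterior to a model with independent sites. The filters come from expanding along that segment.

Multiplying all durations and measurements by $c$ changes $(q,\lambda,\eta,\epsilon)$ to $(q/c,c\lambda,c\eta,\epsilon/c^2)$, and $\nu$ to $\nu/c$. We may therefore assume $\nu=1$ in this section. Lemmas 1–3 concern a finite set of lanes, and their constants do not depend on that set.

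### 4.1 Paths as Matchings

Assume that (5) holds at every site with some $K\ge1$. Let $W$ be a nonnegative matrix with row and column sums at most $K$.

Give each lane $v$ two *ports*, an entrance $v^-$ and an exit $v^+$, joined by an *idle edge* of weight $1/\alpha_v$. For distinct lanes $v,w$ at sites $i,j$, join $v^+$ to $w^-$ by a *link* of weight $W_{ij}$. For ports $x,y$, let $w_{xy}$ be the weight of the edge between them and $W_{xy}$ the weight of the link between them, each being zero if absent. A *cycle* is a set of links $v_1^+v_2^-,\dots,v_\ell^+v_1^-$ on $\ell\ge2$ distinct lanes.

For a set $H$ of ports, let $Y(H)$ be the total weight of all matchings in $H$. Let $\tilde Y(H)$ be the total weight of the cycle-free matchings, with link weights taken from a complex matrix $\tilde W$. Let $V$ be the set of all ports. Reading idle edges as unused lanes, we see that (6) at $\tilde W$, restricted to our lanes, equals $\tilde Y(V)\prod_v\alpha_v$.

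Put $r(x,H)=Y(H-x)/Y(H)$, and define $\tilde r$ likewise. Sorting matchings by the edge at $x$ gives

$$\frac1{r(x,H)}=1+\sum_{y\in H-x}w_{xy}\,r(y,H-x).\tag{7}$$

Write $x'$ for the other port of the lane of $x$. A port $x\in H$ is *paired* if $x'\in H$, and *loose* otherwise. The *level* of $H$ is its number of loose ports. Let $A=4K^6$.

**Lemma 1.** *Let $H$ have level at most $j$. The sum of $r(y,H)$ over the ports of one sign at one site is at most $A(j+1)$. For every port $x\notin H$,*

$$1+\sum_{y\in H}W_{xy}r(y,H)\le A(j+1),\qquad \sum_{y\text{ paired in }H}W_{xy}r(y,H)\le A(j+1)^{2/3}.$$

*Proof.* Let $S$ be the largest sum of $r(y,H)$ over the paired ports of one sign at one site, among all $H$ of level at most $j$. Put $z=1+K(S+j)$. Since $r\le1$, including the loose ports raises such a sum by at most $j$.

Let $y$ be paired in $H$. Then $H-y-y'$ has the same level as $H$, so (7) gives $1/r(y',H-y)\le z$. Keeping only the idle edge in (7) now gives $r(y,H)\le\alpha_yz$, where $\alpha_y$ is the weight of the lane of $y$. By (5), $S\le Kz^{2/3}$. Young's inequality yields

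$$z\le1+Kj+K^2z^{2/3}\le1+Kj+\tfrac23z+\tfrac13K^6 .$$

Hence $z\le A(j+1)$ and $KS\le K^2z^{2/3}\le A(j+1)^{2/3}$. These imply all three claims. $\square$

### 4.2 Removing the Cycles

The contraction in (7) weakens as the level grows. The exponent $2/3$ in Lemma 1 ensures that $J$ levels still gain more than any power of $J$. At level $J$ we will return to level zero by completing all loose paths, at a cost polynomial in $J$.

With $J_0$ a sufficiently large absolute integer, set

$$J=\lceil A^4\rceil+J_0,\qquad\Lambda=A(J+1),\qquad\delta=10^{-5}\Lambda^{-4},\qquad L=\lceil2\Lambda\ln(12\Lambda^2/\delta)\rceil .$$

Say that $\tilde a$ is *within $\phi$* of $a$ if $\tilde a=ae^\zeta$ with $|\zeta|\le\phi$.

**Lemma 2.** *Suppose each entry of $\tilde W$ is within $\delta$ of the corresponding entry of $W$, and*

$$\sum_{\ell=2}^L(2\Lambda)^\ell(W^\ell)_{ii}\le\delta/2\qquad(i\in\mathcal I).\tag{8}$$

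*Then $\tilde Y(V)\neq0$ and $|\partial\ln\tilde Y(V)/\partial\tilde W_{ii}|\le2\Lambda^2$ for every $i$.*

*Proof.* Define $g>0$ by $(1+g)^{J-1}=50\Lambda^2$, and put $\phi_j=(1+g)^{j-1}/(1000\Lambda^3)$. We have $g=O(J^{-1}\ln J)$ and $AJ^{2/3}\le J^{11/12}$. For large $J_0$, therefore,

$$\frac1\Lambda\le g\le\frac1{3AJ^{2/3}},\qquad \phi_J=\frac1{20\Lambda},\qquad\delta\le\frac{\phi_0}{10\Lambda}.\tag{9}$$

We prove the following claim by induction on $|H|$.

*Claim. If $x\in H$ and $H-x$ has level $j\le J$, then $\tilde Y(H)$ and $\tilde Y(H-x)$ are nonzero, and $\tilde r(x,H)$ is within $\phi_j$ of $r(x,H)$.*

**Case $j<J$.** Deleting a port changes the level by one. So $\tilde Y(H-x)\ne0$, either by induction or because $H-x$ is empty. Adding an edge at $x$ to a cycle-free matching creates at most one cycle, and that cycle contains $x$. Thus

$$\frac{\tilde Y(H)}{\tilde Y(H-x)}=1+\sum_y\tilde w_{xy}\tilde r(y,H-x)-\mathcal E,\qquad \mathcal E=\sum_{\Theta\ni x}\tilde W(\Theta)\frac{\tilde Y(H-\Theta)}{\tilde Y(H-x)},\tag{10}$$

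where $\Theta$ ranges over cycles in $H$.

We first show that $|\mathcal E|\le\delta$. Write a cycle as $x_0y_1,x_1y_2,\dots,x_{\ell-1}y_\ell$, with $x_0=x$, $x_k=y_k'$ and $y_\ell=x'$. For $k<\ell$, the set $H_k=H-x_0-y_1-x_1-\dots-y_k-x_k$ has level $j$. Telescoping gives

$$W(\Theta)\frac{Y(H-\Theta)}{Y(H-x)}=W_{xy_1}r(y_1,H_0)\prod_{k=1}^{\ell-1}\Big[r(x_k,H_k+x_k)\,W_{x_ky_{k+1}}\,r(y_{k+1},H_k)\Big].\tag{11}$$

Let $s_\ell$ be the sum of (11) over cycles with $\ell$ links. The port $x_k$ is loose in $H_k+x_k$. By (7) and Lemma 1, summing the $k$-th bracket over $y_{k+1}$ gives at most $1-r(x_k,H_k+x_k)\le1-1/\Lambda$. Alternatively, we may bound $r(x_k,\cdot)$ by one and sum $r(y_{k+1},\cdot)$ over the lanes at each site. With $i$ the site of $x$, these two estimates give

$$s_\ell\le\Lambda(1-1/\Lambda)^{\ell-1},\qquad s_\ell\le\Lambda^\ell(W^\ell)_{ii}.$$

The induction hypothesis applies to every ratio in (11). The complex version of (11) is therefore within $3\ell\phi_J\le\ell/2\Lambda$ of the real one. Using the second estimate for $\ell\le L$ and the first for $\ell>L$, we obtain

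$$|\mathcal E|\le\sum_{\ell\ge2}e^{\ell/2\Lambda}s_\ell\le\delta/2+6\Lambda^2e^{-L/2\Lambda}\le\delta .$$

Now set $\pi_0=r(x,H)$ and $\pi_y=\pi_0w_{xy}r(y,H-x)$. By (7), these numbers sum to one. Multiplying (10) by $\pi_0$ gives

$$\pi_0\frac{\tilde Y(H)}{\tilde Y(H-x)}=1+z,\qquad z=\sum_y\pi_y(e^{\zeta_y}-1)-\pi_0\mathcal E .$$

By induction, $|\zeta_y|\le\phi_{j+1}+\delta$ if $y$ is paired in $H-x$, and $|\zeta_y|\le\phi_{j-1}+\delta$ if $y$ is loose there. Let $\pi_+$ and $\pi_-$ be the total masses of these two classes. Lemma 1 and (9) give $3g\pi_+\le\pi_0$, so $(1+g)^2\pi_+\le\pi_++\pi_0$. Hence

$$\sum_y\pi_y|\zeta_y|\le\delta+\frac{\phi_j}{1+g}\big(\pi_-+(1+g)^2\pi_+\big)\le\delta+\phi_j\Big(1-\frac1{2\Lambda}\Big).$$

Since $|\zeta_y|\le2\phi_j$ and $|e^{\zeta_y}-1|\le|\zeta_y|+|\zeta_y|^2$,

$$|z|\le\phi_j\Big(1-\frac1{2\Lambda}\Big)+2\delta+4\phi_j^2\le\phi_j\Big(1-\frac1{10\Lambda}\Big).$$

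Thus $1+z\ne0$ and $|\ln(1+z)|\le|z|+|z|^2\le\phi_j$, as required.

**Case $j=J$.** Let $X$ be $H$ or $H-x$, so its level is at most $J+1$. Let $X^\circ$ be its set of paired ports. This is a proper subset of $H$ of level zero, so $\tilde Y(X^\circ)\ne0$ by induction. A loose port $y$ lies on no cycle in $X$, and consequently

$$\tilde Y(X)=\tilde Y(X-y)+\sum_{z\in X-y}\tilde W_{yz}\tilde Y(X-y-z).\tag{12}$$

The same identity holds for $Y$. Apply it repeatedly, always at the first loose port in a fixed order, until no loose port remains. Choosing each term with probability proportional to its real value defines a random *exploration* of $X$. Let $\chi$ be the number of links it chooses.

The level never increases during the exploration. At each step, Lemma 1 gives the first term of (12) probability at least $1/\Lambda$, and this term lowers the level. So $\chi$ is stochastically dominated by the number of failures before the $(J+1)$-st success in independent trials with success probability $1/\Lambda$. Therefore

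$$\mathbb Ee^{3\phi_1\chi}\le\big(1-(\Lambda-1)(e^{3\phi_1}-1)\big)^{-(J+1)}\le1+12\Lambda^2\phi_1.\tag{13}$$

The exploration ends at a set obtained from $X^\circ$ by deleting at most $\chi$ whole lanes. Deleting a whole lane from a set of level zero involves two ratios, which by induction are within $\phi_1$ and $\phi_0$ of their real values. Each chosen link contributes a further $\delta$. Hence

$$\frac{\tilde Y(X)}{\tilde Y(X^\circ)}=\frac{Y(X)}{Y(X^\circ)}\,\mathbb Ee^{\zeta},\qquad|\zeta|\le3\phi_1\chi.\tag{14}$$

By (13), $\mathbb Ee^\zeta$ is nonzero and within $24\Lambda^2\phi_1$ of $1$. The sets $H^\circ$ and $(H-x)^\circ$ differ by at most one lane. So $\tilde r(x,H)$ is within $(48\Lambda^2+2)\phi_1\le\phi_J$ of $r(x,H)$. This proves the claim, and in particular $\tilde Y(V)\ne0$.

**The derivative.** The derivative $\partial\tilde Y(V)/\partial\tilde W_{ii}$ is a sum over ordered pairs of distinct lanes $v,w$ at $i$. The term for $v,w$ is the weight of those matchings of $X=V-v^+-w^-$ that are cycle-free after adding $v^+w^-$. The exploration of $X$ determines whether this link closes a cycle. So the term is obtained by restricting the expectation in (14) to an event. By (13) and the claim, its modulus divided by $|\tilde Y(V)|$ is at most

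$$e^{4\phi_1}(1+12\Lambda^2\phi_1)\frac{Y(X)}{Y(V)}\le2\,r(v^+,V)\,r(w^-,V-v^+).$$

Summing over $w$ and then $v$ with Lemma 1 gives at most $2\Lambda^2$. $\square$

### 4.3 A Zero-Free Region

Weak links and large noise are covered by the classical polymer criterion of Gruber and Kunz [10]. We prove the form we need.

**Lemma 3.** *Let $a_i$ bound the total lane weight at $i$, and let $b_i$ bound the $i$-th absolute row and column sums of $\tilde W$. Put $a=\max a_i$, $b=\max b_i$ and $\bar\alpha=\max_v\alpha_v/(1+\alpha_v)$. Suppose that for some $R>1$,*

$$\theta:=R\max_i a_ib_i<1,\qquad \bar\alpha(2T+T^2)\le1-1/R,\quad\text{where }T=\frac{Rab}{1-\theta}.$$

*Then $\tilde Y(V)\ne0$ and $|\partial\ln\tilde Y(V)/\partial\tilde W_{ii}|\le R^2a^2(1+T)^2$.*

*Proof.* In (6), sum out the one-lane paths and divide by $\prod_v(1+\alpha_v)$. What remains is a sum over families of longer paths, with lane weights $\alpha_v/(1+\alpha_v)$. Write $\Xi(X)$ for this sum on a set $X$ of lanes. We show by induction that $\Xi(X)\ne0$ and $|\Xi(X-v)/\Xi(X)|\le R$, using

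$$\frac{\Xi(X)}{\Xi(X-v)}=1+\sum_{\gamma\ni v}\operatorname{weight}(\gamma)\frac{\Xi(X-\gamma)}{\Xi(X-v)} .$$

The last ratio contributes at most a factor $R$ for each lane of $\gamma$ other than $v$. With these factors, the nonempty forward continuations from $v$ have total absolute weight at most $\sum_{\ell\ge1}b\,\theta^{\ell-1}Ra=T$. The same holds backward. The sum therefore has modulus at most $\bar\alpha(2T+T^2)\le1-1/R$, which completes the induction.

For the logarithmic derivative, mark a link between two lanes at $i$. These lanes contribute at most $(Ra)^2$, and the two continuations at most $(1+T)^2$. $\square$

**Proposition 3.** *Fix $q,\lambda,\eta,B,\epsilon>0$. There are $p_0,\omega,C>0$, depending only on these parameters, such that if $p\le p_0$, then*

$$\mathcal Z(tQ,\epsilon m-D)\ne0,\qquad\|\mathcal U(tQ,\epsilon m-D)\|_\infty\le C$$

*for all complex $t,m$ with $\operatorname{dist}(t,[0,1])<\omega$ and $\max_i\operatorname{dist}(m_i,[-B,B])<\omega$. Moreover:*

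*(a) At $t=1$, the conclusion holds with $C$ and $\omega^{-1}$ bounded by a polynomial in $B$, the other parameters being fixed.*

*(b) There is $\epsilon_0(q,\lambda,\eta,B)>0$ such that one may take $p_0=1$ when $\epsilon\le\epsilon_0$.*

*Proof.* In each case below we use (4) to move the complex part of the data onto the diagonal of $\tilde W$, so that the lane weights stay positive. The lemmas then apply on a connected open set of parameters containing a point with $\tilde W\ge0$, where $\mathcal Z\ge1$. By Hurwitz's theorem and convergence of derivatives, their conclusions pass from finitely many lanes to (6). Let $m^0\in[-B,B]^n$.

*Small $t$.* Take the lanes of $h=\epsilon m^0-D$, and let $\tilde W=tQ+\epsilon\operatorname{diag}(m-m^0)$. Use Lemma 3 with $a_i=a=c_1(\epsilon B)$ and $R=2$. Its conditions hold when $b\le1/(12a)$, since then $T\le1/5$. This covers $|t|<t_1$ and $\|m-m^0\|_\infty<t_1$, for some $t_1>0$ depending only on the parameters.

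*Other $t$.* For $0<t_0\le1$, take the lanes of $h_i=\epsilon m_i^0-D_i-\delta$, and let

$$W=t_0Q+\delta I,\qquad\tilde W=tQ+\delta I+\epsilon\operatorname{diag}(m-m^0).$$

The constants of §4.2 are those for $K=\max\{q+1,\,2(\epsilon B^2+\epsilon^{-1}+1)\}$. The entries of $\tilde W$ are within $\delta$ of those of $W$ when

$$|t-t_0|<t_0\delta/2,\qquad\|m-m^0\|_\infty<\delta^2/2\epsilon .$$

By (1), $(W^\ell)_{ii}\le\delta^\ell+p(1+\bar D)^\ell$. Since $\sum_{\ell\ge2}(2\Lambda\delta)^\ell\le\delta/4$, condition (8) holds for

$$p\le p_0:=\frac{\delta}{4L\,\big(2\Lambda(1+\bar D)\big)^L}.\tag{15}$$

Lemma 2 now applies. Taking $t_0\ge t_1/2$ and adding the first case covers a neighborhood of $[0,1]$ of uniform width. Part (a) follows from $t_0=1$, since $\Lambda$ and $\delta^{-1}$ are polynomially bounded in $K$.

*Large noise.* Take the lanes of $h=-D$, and let $\tilde W=tQ+\epsilon\operatorname{diag}m$. We may use $a_i=1/D_i\le\lambda$, and then

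$$a_ib_i\le|t|\,q/\bar D+\epsilon\lambda|m_i| .$$

As $q/\bar D<1$, we can fix small $\omega$ and $R-1$ so that $\theta$ stays bounded away from one, and $T$ stays bounded, for all small $\epsilon$. Furthermore, $e^{-x}\ge1-x$ gives $c_2(-D_i)\ge D_i^{-2}-3\epsilon D_i^{-4}$. Hence

$$\bar\alpha^2\le\max_i\big(c_1(-D_i)^2-c_2(-D_i)\big)\le3\epsilon\lambda^4 .$$

So Lemma 3 applies for all sufficiently small $\epsilon$, whatever $p$ is. $\square$

Only closed walks of length at most $L$ enter (8). The hypothesis $p\le p_0$ can thus be replaced by the absence of directed cycles of length at most $L$ in the jump graph.

### 4.4 The Filters

Expand at $t=0$, where the sites are independent:

$$f(t):=\mathcal U(tQ,\epsilon tm-D)=\sum_{l\ge0}f_l(m)\,t^l .$$

Since $\mathcal U$ is analytic near $(0,-D)$, each $f_l$ is a vector of polynomials in $m$ of degree at most $l$. The series need not converge at $t=1$, so we reweight it. Put

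$$\kappa=\frac{\omega}{2(1+B)},\qquad\rho=(1-e^{-1/\kappa})^{1/2},\qquad\psi(z)=-\kappa\ln(1-\rho z),$$

and, with $[z^j]$ denoting a Taylor coefficient, define

$$\tilde u^{(k)}(m)=\sum_{l=0}^k\beta_{kl}\,f_l(m),\qquad\beta_{kl}=\sum_{j=0}^k\rho^j\,[z^j]\psi(z)^l.\tag{16}$$

This is a Volterra filter of order at most $k$.

**Result 1 (Convergent MMSE Volterra CIRF Filters).** *Fix any rate bound $q$, mean length $\lambda$, density $\eta$, inverse noise variance $\epsilon$ and measurement bound $B$. There are $p_0>0$, $C<\infty$ and $\rho<1$, depending only on these five parameters, such that every CIRF with return probability $p\le p_0$ satisfies*

$$\sup_{\|m\|_\infty\le B}\ \big\|\tilde u^{(k)}(m)-\mathbb E[U\mid M=m]\big\|_\infty\le C\rho^k\qquad(k\ge0).$$

*If $\epsilon\le\epsilon_0(q,\lambda,\eta,B)$, no condition on $p$ is needed.*

*If each site has at most $d$ neighbors, then for $k\ge1$ the whole field $\tilde u^{(k)}(m)$ is computable in $ne^{O_d(k)}$ arithmetic operations, given a table of one-site constants independent of $m$.*

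*Proof.* We have $\psi(0)=0$ and $\psi(\rho)=1$. For $|z|\le1$,

$$|\operatorname{Im}\psi(z)|\le\kappa\pi/2,\qquad-\kappa\ln2\le\operatorname{Re}\psi(z)\le1+\kappa\ln2 .$$

So $\psi(z)$ lies at distance less than $2\kappa$ from $[0,1]$. By Proposition 3, each component of $f\circ\psi$ is analytic and bounded by $C$ on the closed unit disc. Its Taylor coefficients are therefore at most $C$ in modulus. Formula (16) is its Taylor polynomial of degree $k$ evaluated at $z=\rho$, while $f(\psi(\rho))=\hat u(m)$. The error is at most $C\rho^{k+1}/(1-\rho)$, which is the stated bound after enlarging $C$.

For the running time, fix a site $i$ and expand $\mathcal U_i(W,h)$ in the entries of $W$ at $W=0$. The function $\mathcal Z$ factors over the connected components of the support of $W$. Hence a monomial occurs only if its entries, read as undirected edges, form a connected graph together with $i$. A monomial of degree at most $k$ therefore involves at most $k+1$ sites.

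For $X\ni i$, let $f^X_i(t)$ be the $i$-th component of $f$ computed using only the sites in $X$, with the numbers $D_j$ unchanged. Inclusion-exclusion groups the monomials by their sets of sites:

$$f_i(t)=\sum_{\substack{S\ni i\text{ connected}\\|S|\le k+1}}\ \sum_{i\in X\subseteq S}(-1)^{|S\setminus X|}f_i^X(t)+O(t^{k+1}).$$

Every such $S$ is the range of a walk from $i$ with at most $2k$ steps between neighbors. So there are $e^{O_d(k)}$ terms, and they can be listed in that time.

It remains to compute $\mathcal Z$ and $\partial_{h_i}\mathcal Z$ on $X$, modulo $t^{k+1}$. In (3), first sum over the walks with no steps. A site $j$ visited $r$ times by the remaining walks then has weight

$$\sum_{l\ge0}c_{r+l}(h_j)/l!=F^{(r)}_{h_j}(1).$$

The remaining walks have at most $k$ steps in total. Sort them by starting site, and specify the number starting at each site, their lengths and their steps. This lists all the required multisets of walks in $e^{O_d(k)}$ operations. Each multiset carries the reciprocal factorials of its multiplicities.

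Its weight is a product of truncated power series in $t$. These are obtained from $m$ and the table of $\partial_h^sF_h^{(r)}(1)$ at $h=-D_j$, for $r\le2k$ and $s\le k+1$. Summing the weights and dividing the two series gives $f_i^X$. Repeating this at all $n$ sites proves the bound. $\square$

Accuracy $\xi$ thus requires $k=O(1+\log(1/\xi))$. With $k$ a small multiple of $\log\log n$, the filter stays within the $O(n\log n)$ budget of [3], and its error tends to zero as $n\to\infty$ at fixed noise and density.

## 5 Further Results

### 5.1 Unbounded Measurements

The random measurement $M$ is not bounded. Let $\bar M$ be $M$ with each coordinate clipped to $[-B,B]$.

**Result 2 (Mean Squared Error).** *Fix $q,\lambda,\eta,\epsilon$ and $\xi>0$. There are $B$, $k$ and $p_1>0$, depending only on these quantities, such that $p\le p_1$ implies*

$$\mathbb E\|U-\tilde u^{(k)}(\bar M)\|^2\le\mathbb E\|U-\hat u(M)\|^2+\xi n .$$

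*Proof.* A curve that reaches $i$ spends an exponential total time there, with some mean $g_{ii}\le\lambda$. Since $\mathbb EU_i=\eta$, the number of such curves is Poisson with mean $\eta/g_{ii}$. So $\ln\mathbb Ee^{sU_i}=\eta s/(1-sg_{ii})$ for $s<1/\lambda$. It follows that $\mathbb EU_i^3\le C$ and $\mathbb E|M_i-\bar M_i|^2\le Ce^{-4cB}$. In this proof $C$ and $c>0$ are independent of $B$ and $n$.

Let $p_1$ be the threshold of Proposition 3 for the bound $B+1$. By part (a) and Cauchy's estimate, there is a polynomial $P=P(B)\ge1$ that bounds both $\hat u$ and its Lipschitz constant, in the maximum norm, on $[-B-1,B+1]^n$.

Put $\Delta=\hat u(M)-\hat u(\bar M)$, $\tau=e^{-cB}$ and $v=\tau\operatorname{sign}\Delta$. Convexity of $\ln Z$ gives

$$\langle\hat u(M)-\hat u(\bar M+v),\,M-\bar M-v\rangle\ge0 .$$

Rearranging,

$$\tau\|\Delta\|_1\le nP\tau^2+\sum_i(\hat u_i(M)+P)\,|M_i-\bar M_i| .$$

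By Jensen's inequality, $\mathbb E\hat u_i(M)^3\le C$. Hence $\mathbb E\|\Delta\|_1\le CnPe^{-cB}$ and $\mathbb E\|\Delta\|_3^3\le CnP^3$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\|\Delta\|^2\le CnP^2e^{-cB/2}.$$

Choose $B$ to make this at most $\xi n/4$. Then use Result 1, with the bound $B+1$, to choose $k$ with $\|\tilde u^{(k)}(\bar M)-\hat u(\bar M)\|^2\le\xi n/4$. The excess mean squared error equals $\mathbb E\|\tilde u^{(k)}(\bar M)-\hat u(M)\|^2$, which is at most $\xi n$. $\square$

### 5.2 Curves That Return Freely

We use the following known fact [8, 12]. For some $\theta>0$, it is NP-hard to approximate the optimal tour length within a factor $1+\theta$ in the traveling salesman problem with distances one and two, even when the graph of distance-one pairs has maximum degree three.

Let $\mu$ be the least number of disjoint paths covering the $n$ vertices of that graph, with single vertices allowed as paths. The optimal tour length differs from $n+\mu$ by at most one. So estimating $\mu$ to within $\theta n/4$ is NP-hard.

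**Result 3 (Hardness Without Self-Avoidance).** *There are fixed $\eta,\epsilon,B,\xi>0$ such that, for $\lambda=1$ and $q=d=3$, the following problem is NP-hard: given $Q$ and $m\in[0,B]^n$, compute $\hat u(m)$ with error at most $\xi$ at every site.*

*Proof.* Let $Q$ be the adjacency matrix of the graph. Choose a rational $\eta<1$ with $8/\ln(1/\eta)\le\theta/4$; here $\nu=\eta$. Put $B=\eta/16$ and take the lanes of $h_i=\epsilon B-D_i$. Call lane $(i,1)$ *major* and the others *minor*.

As $\epsilon\to\infty$, Laplace's method gives $c_1(h_i)\to\infty$ and $c_2(h_i)/c_1(h_i)\to B$. By Proposition 2, $c_2\ge c_1(c_1-\alpha_1)$. We can therefore fix an integer $\epsilon$ such that at every site

$$\alpha_{i,1}\ge1/\eta,\qquad\sum_{s\ge2}\alpha_{i,s}\le\eta/8 .$$

We claim that

$$\eta^\mu\le\frac{\mathcal Z(Q,h)}{\prod_i\alpha_{i,1}}\le32^n\eta^\mu.\tag{17}$$

An optimal cover placed in the major lanes gives the lower bound.

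For the upper bound, consider a family in (6) with $l$ paths that uses $r$ minor lanes and omits $o$ major lanes. Deleting its minor lanes and adding the omitted vertices gives a cover, so $l+r+o\ge\mu$. Its normalized weight is thus at most $\eta^\mu\prod(\alpha_v/\eta)$, the product being over its minor lanes.

Given the used lanes, a family is specified in two stages. Each used lane chooses the site of its successor, or no successor, in at most four ways. The arrivals at each site are then assigned injectively to its used lanes. Summing also over the used lanes, each site contributes at most

$$2\sum_{r\ge0}\frac{8^{-r}}{r!}\,4^{r+1}(r+1)!=32 .$$

This proves (17).

Now let $\Phi(s)=\eta n+\ln Z(s\mathbf 1)$, so that $\Phi(B)=\ln\mathcal Z(Q,h)$. This function is convex and increasing. Since $\mathbb P(U=0)=e^{-\eta n}$, we have

$$0\le\Phi(s)\le n+\epsilon s^2n/2,\qquad\Phi'(s)=\epsilon\sum_i\hat u_i(s\mathbf 1).$$

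In particular, $0\le\Phi(0)\le n$ and $\Phi'(B)\le\Phi(B+1)=O(n)$. A Riemann sum for $\int_0^B\Phi'$ with a fixed number of nodes therefore has error at most $n$. Replacing $\hat u$ by estimates of accuracy $\xi=1/(\epsilon B)$ adds an error of at most $n$. We obtain $\Phi(B)$ to within $3n$.

The numbers $\ln\alpha_{i,1}$ depend only on the degree of $i$, so four stored constants give their sum to within $n$. By (17), we know $\mu\ln(1/\eta)$ to within $(4+\ln32)n<8n$. This determines $\mu$ to within $\theta n/4$. $\square$

## 6 Conclusion

For bounded measurements and curves that return rarely enough, Volterra filters converge geometrically to the posterior mean of the CIRF at any noise level and density. On graphs of bounded degree, any fixed accuracy takes time linear in the image size. With unrestricted returns the same task can be NP-hard. Together these results give a precise form to the suggestion in [3] that good continuation makes contour inference computationally easier.

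The constants are very conservative: the threshold (15) is small and $\rho$ is close to one. We do not claim that (15) covers the parameter settings used in the experiments of [3], and we have not tested the filters numerically.

## References

1. E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36:1726–1757, 2008.
2. J. August. *The Curve Indicator Random Field*. PhD thesis, Yale University, 2001.
3. J. August. Volterra filtering of noisy images of curves. In *European Conference on Computer Vision*, 2002.
4. J. August and S. W. Zucker. Sketches with curvature: The curve indicator random field and Markov processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25:387–400, 2003.
5. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
6. M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali. Simple deterministic approximation algorithms for counting matchings. In *ACM Symposium on Theory of Computing*, 2007.
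7. J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs. II. *Communications on Pure and Applied Mathematics*, 62:1595–1631, 2009.
8. B. Csaba, M. Karpinski, and P. Krysta. Approximability of dense and sparse instances of minimum 2-connectivity, TSP and path problems. In *ACM-SIAM Symposium on Discrete Algorithms*, 2002.
9. A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009, 2026.
10. C. Gruber and H. Kunz. General properties of polymer systems. *Communications in Mathematical Physics*, 22:133–161, 1971.
11. O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232, 1972.
12. M. Karpinski and R. Schmied. Approximation hardness of graphic TSP on cubic graphs. *RAIRO Operations Research*, 49:651–668, 2015.
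13. V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46:1893–1919, 2017.
14. S. Shao and K. Shi. Coupling independence implies zero-freeness. arXiv:2610.12456, 2026.
15. B. Simon and R. B. Griffiths. The $(\varphi^4)_2$ field theory as a classical Ising model. *Communications in Mathematical Physics*, 33:145–164, 1973.
16. E. C. Titchmarsh. *The Theory of Functions*, 2nd edition. Oxford University Press, 1939.
17. D. G. Wagner. Weighted enumeration of spanning subgraphs with degree constraints. *Journal of Combinatorial Theory, Series B*, 99:347–357, 2009.
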